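# An asymptotic min–max theorem for the minimum-adjacency vertex coloring problem on interval graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-adjacency vertex coloring problem asks for a proper coloring with colors $1,\dots,t$ that has as few edges with consecutive colors as possible. For interval graphs we derive a lower bound from a new family of valid inequalities. We show that a coloring whose cost does not exceed this bound can be found in polynomial time if $O((t\log t)^{2/3})$ additional colors are allowed. The exponent $2/3$ is best possible for this bound. When edges are weighted by the overlap of their intervals, the same number of additional colors suffices to reach the linear programming bound of Delle Donne and Marenco. For unit weights, reaching the optimum with $t^{1/2-\varepsilon}$ additional colors is NP-hard on interval graphs. On chordal graphs it is NP-hard even with $\delta t$ additional colors, for some constant $\delta>0$.

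*Keywords:* Frequency assignment; Adjacent colors; Interval graphs; Integrality gap

## 1. Introduction

Two antennas with overlapping coverage areas cannot share a channel, and they disturb each other if their channels are consecutive. Delle Donne and Marenco [1] modeled this situation by the *minimum-adjacency vertex coloring problem*, and solved small instances with cutting planes supported on cliques. In 92.5% of their instances the bound at the root node was already the optimal value. This raises the question of whether the cliques of a network determine its minimum interference.

We study this question for networks laid out along a line, whose interference graphs are interval graphs. The answer is affirmative up to a vanishing fraction of the spectrum, with an error that does not depend on the number of antennas.

Our main result concerns unit weights, the case treated in [1]. We show that the minimum number of adjacencies with $t$ channels is at least the minimum size of a vertex set meeting every clique $K$ in at least $2|K|-t-1$ vertices. Conversely, we construct an assignment with at most that many adjacencies, using $O((t\log t)^{2/3})$ additional channels. Thus the spectrum needed to meet any interference budget can be computed in polynomial time up to a lower-order term. The exponent $2/3$ in this min–max relation cannot be decreased.

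A second construction, with the same number of channels, meets the single-clique bound at every point of the line simultaneously. It shows that the relaxation of [1] is itself exact, up to these additional channels, when interference is weighted by overlap.

Section 2 recalls the model and discusses earlier work. Section 3 derives the lower bound, and Section 4 constructs the colorings. Section 5 proves that the exponent is optimal and gives the hardness results. Section 6 lists open questions.

## 2. Problem formulation and integer programming model

Let $G=(V,E)$ be a graph with $n$ vertices. A *$t$-coloring* is a proper coloring with colors from $C=\{1,\dots,t\}$. An *adjacency* of a coloring is an edge whose ends have consecutive colors. Given $\psi:E\to[0,1]$, let $\mathrm{opt}_\psi(G,t)$ be the minimum total weight of the adjacencies of a $t$-coloring. We omit $\psi$ when all weights equal 1.

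The model of [1] minimizes $\sum_{uv\in E}\psi(uv)z_{uv}$ over binary variables satisfying

$$\sum_{c\in C}x_{vc}=1\qquad (v\in V),\tag{1}$$

$$x_{uc}+x_{vc}\le 1\qquad (uv\in E,\ c\in C),\tag{2}$$

$$x_{uc}+x_{vc'}\le 1+z_{uv}\qquad (uv\in E,\ |c-c'|=1).\tag{3}$$

The convex hull of its solutions is denoted by $PS(G,C)$. For a clique $K$, write $x(K,c)=\sum_{v\in K}x_{vc}$, and let $z(K)$ be the sum of $z_{uv}$ over the edges of $K$. The most effective cuts in [1] were the clique inequalities and the multi-consecutive colors clique inequalities, which can be written as

$$x(K,c)\le 1\qquad(c\in C),\tag{4}$$

$$\sum_{c\in D}\bigl(x(K,c)+x(K,c+1)-1\bigr)\le z(K)\qquad (D\subseteq\{1,\dots,t-1\}).\tag{5}$$

Let $\mathrm{lp}_\psi(G,t)$ be the optimal value over (1)–(5), with all variables in $[0,1]$.

An interval graph is given by closed bounded intervals $I_v$, $v\in V$, which may be single points. For $p\in\mathbb R$, let $K_p=\{v:p\in I_v\}$. Every clique is contained in some $K_p$, and a coloring with $\omega=\max_p|K_p|$ colors can be found greedily. The incidence matrix of points and intervals is totally unimodular [2].

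We always assume $t\ge\max\{\omega,2\}$. Logarithms have base 2, $a^+=\max\{a,0\}$, and

$$\sigma=(t\log t)^{2/3},\qquad s(t)=\lfloor 250\sigma\rfloor .$$

### 2.1. Related work

Facets of $PS(G,C)$ are studied in [1,3], and [4] surveys frequency assignment. Backbone coloring [5] corresponds to asking for zero cost under $0/1$ weights. General bounds for a related model, in which co-channel interference is also allowed, appear in [6]. We know of no earlier approximation or integrality gap theorem for the minimum-adjacency problem on interval graphs.

The closest work in method is that of Buchsbaum, Karloff, Kenyon, Reingold and Thorup [7] on dynamic storage allocation. From them we take the idea of packing intervals into boxes of equal height, by cutting the line recursively and grouping intervals with similar endpoints. Here we also need to control the edges between consecutive rows of a box, and we need an error term with the right exponent. Lemma 1 provides both. The reduction for chordal graphs follows Trevisan's embedding of the traveling salesman problem in Hamming space [8].

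## 3. Polyhedral study

Take $D=\{1,\dots,t-1\}$ in (5). By (1), the left-hand side equals $2|K|-x(K,1)-x(K,t)-(t-1)$. Hence (1), (4), (5) and nonnegativity imply

$$z(K)\ge (2|K|-t-1)^+ .\tag{6}$$

For a coloring, (6) expresses that the colors of $K$ form at most $t-|K|+1$ runs of consecutive integers. We now combine these bounds along the line. Throughout this section, $G$ is an interval graph.

### 3.1. Clique path inequalities

**Definition 1.** Let $p_1<\dots<p_r$ be points, and let $F$ be the set of edges lying in at least one of the cliques $K_{p_i}$. The associated *clique path inequality* is

$$\sum_{uv\in F}z_{uv}\ \ge\ \sum_{i=1}^r\bigl(2|K_{p_i}|-t-1\bigr)-\sum_{i=1}^{r-1}|K_{p_i}\cap K_{p_{i+1}}| .\tag{7}$$

We allow $r=0$, in which case both sides are zero.

**Proposition 1.** *The inequalities (7) are valid for $PS(G,C)$.*

**Proof.** The coefficients of $z$ are nonnegative, so we may assume that $z$ is the incidence vector of the adjacencies of a coloring. The indices $i$ such that $K_{p_i}$ contains a given edge are consecutive. Therefore

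$$\sum_{uv\in F}z_{uv}=\sum_{i=1}^r z(K_{p_i})-\sum_{i=1}^{r-1}z(K_{p_i}\cap K_{p_{i+1}}).$$

Apply (6) to the first sum. For the second, note that $z(K)\le|K|$ for every clique $K$, since each vertex has at most one neighbor in $K$ with the next color. □

### 3.2. The covering bound

**Definition 2.** A set $Y\subseteq V$ is a *$t$-cover* if $|Y\cap K_p|\ge 2|K_p|-t-1$ for every point $p$. The minimum size of a $t$-cover is denoted by $\tau(G,t)$.

The condition is equivalent to

$$|K_p\cap Y|+2|K_p\setminus Y|\le t+1,\tag{8}$$

so it passes to every clique of $G$. The set $V$ is a $t$-cover, and thus $\tau(G,t)\le n$.

**Proposition 2.** *The largest right-hand side of (7) equals $\tau(G,t)$. In particular, $\tau(G,t)\le\mathrm{opt}(G,t)$. A minimum $t$-cover can be found in polynomial time.*

**Proof.** Choose $O(n)$ points representing all the sets $K_p$, and let $b_p=2|K_p|-t-1$. By total unimodularity,

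$$\tau(G,t)=\min\Bigl\{\sum_v y_v:\ \sum_{v\in K_p}y_v\ge b_p\text{ for all }p,\ \ 0\le y\le1\Bigr\},$$

and an integral optimum can be found in polynomial time. The dual also has an integral optimum. Hence $\tau(G,t)$ is the maximum of

$$\sum_p b_p\pi_p-\sum_v\Bigl(\sum_{p\in I_v}\pi_p-1\Bigr)^+$$

over nonnegative integer vectors $\pi$.

If $\pi_p\ge2$, then decreasing $\pi_p$ by one increases this expression by $|K_p|-b_p>0$. So an optimal $\pi$ is the incidence vector of a set of points $p_1<\dots<p_r$. For any such vector, the term subtracted for $v$ counts the indices $i$ with $v\in K_{p_i}\cap K_{p_{i+1}}$. The expression is then the right-hand side of (7). □

For unit weights, the inequalities (1)–(5) alone do not suffice, even with almost $t/2$ additional colors. Let $t=2k\ge8$, and join a clique $B$ of size $k+2$ completely to $N$ disjoint cliques of size $k-2$. This is an interval graph with $\omega=t$. Set every $x_{vc}=1/t$, and set $z=1$ inside $B$ and $z=0$ elsewhere.

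If $|K\cap B|=j$, then the left-hand side of (5) is at most $(2|K|-t)^+\le(2j-4)^+\le\binom j2$. Thus $\mathrm{lp}(G,t)\le\binom{k+2}2$ for every $N$. On the other hand, (7) gives $\mathrm{opt}(G,t+s)\ge N$ for $0\le s\le k-4$.

## 4. The rounding algorithm

Inequality (8) suggests placing the vertices of $Y$ on consecutive colors and the other vertices on alternate colors. Two difficulties arise. The two kinds of vertices must share the spectrum with little waste. Moreover, an interval may meet many intervals of the next color, whereas we can afford only one adjacency per vertex of $Y$. We address both by enlarging the intervals slightly.

### 4.1. Laminar families

A family of intervals is *laminar* if any two of its members are disjoint or one contains the other. Repeated intervals are allowed.

**Lemma 1.** *Let $U\subseteq V$ and $0<\varepsilon\le1$. In polynomial time one can find closed intervals $J_v\supseteq I_v$, for $v\in U$, such that*

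(i) *every point $p$ lies in at most $(1+\varepsilon)|K_p\cap U|$ of them, and*

(ii) *they are partitioned into at most $20(\log t)^2/\varepsilon$ laminar families.*

**Proof.** We recursively cut the line into open intervals, called *regions*, starting with $\mathbb R$ at depth 0. For a region $R$, let $U(R)=\{v\in U:I_v\subseteq R\}$. If $U(R)$ is empty, we stop. Otherwise we choose a *pivot* $p\in R$ by a rule given below, process the set $W=U(R)\cap K_p$, and continue with the two components of $R\setminus\{p\}$.

To process $W$, order its intervals by their left endpoints $\ell_1\le\dots\le\ell_{|W|}$. Let $r_1=1$ and $r_{j+1}=\lfloor(1+\varepsilon)r_j\rfloor+1$. The $j$th *group* consists of the intervals with ranks in $[r_j,r_{j+1})$. Extend each of them to the left as far as $\ell_{r_j}$.

The resulting intervals $J_v$ lie in $R$, and those of one group form a chain under inclusion. Since $r_j\ge(1+\varepsilon)^{j-1}$ and $\log(1+\varepsilon)\ge\varepsilon$, there are at most $1+(\log t)/\varepsilon\le 2(\log t)/\varepsilon$ groups.

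**Claim 1.** *A point lying in exactly $i$ original intervals of $W$ lies in at most $(1+\varepsilon)i$ extended intervals of $W$.*

Nothing changes at the pivot or to its right. A point to its left lies in the first $i$ original intervals. If $i=0$, it lies in no extended interval. Otherwise $r_j\le i<r_{j+1}$ for some $j$, and only the first $j$ groups reach the point. They contain at most $r_{j+1}-1\le(1+\varepsilon)i$ intervals. □

Summing over the sets $W$ gives (i) at every stage of the recursion.

We now give the pivot rule. Let $k=\lfloor\log(4t)\rfloor+2\le5\log t$. Whenever we reach a region $R$ whose depth $e$ is a multiple of $k$, we *mark* all endpoints in $R$ of the intervals $J_u$ produced at smaller depths. An interval with such an endpoint contains the pivot of an ancestor of $R$, and this pivot lies outside $R$. Hence the interval contains a boundary point of $R$ and has just one endpoint in $R$. By (i), at most $4t$ points are marked.

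At depths $e,\dots,e+k-1$, we take as pivot a median of the marked points in the current region $R'$. If there are none, we take any point of an interval $I_v$ with $v\in U(R')$. Each median step at least halves the number of marked points, so no region at depth $e+k-1$ contains one.

In particular, along any branch some vertex is processed in every $k$ consecutive depths starting at a multiple of $k$. The total depth is therefore at most $kn$. At each depth at most $n$ regions are cut, so the procedure takes polynomial time.

**Claim 2.** *If $u$ is processed at depth $d$ and $v$ at depth at least $d+2k$, then $J_u$ and $J_v$ are nested or disjoint.*

Let $R'$ be the region in which $v$ is processed, and let $e$ be the least multiple of $k$ exceeding $d$. Any endpoint of $J_u$ in the ancestor of $R'$ at depth $e$ was marked there. The depth of $R'$ is at least $e+k$, so $R'$ contains no endpoint of $J_u$. Thus $R'$ is contained in $J_u$ or disjoint from it, and $J_v\subseteq R'$. □

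Put two intervals in the same family if their depths are congruent modulo $2k$ and their groups have the same index. Two members of a family at the same depth either belong to one group or lie in disjoint regions. Claim 2 applies to members at different depths. So each family is laminar, and there are at most $2k\cdot2(\log t)/\varepsilon\le20(\log t)^2/\varepsilon$ families. □

### 4.2. Boxes

**Definition 3.** A *box of height $h$* is a set of vertices partitioned into possibly empty *rows* $0,\dots,h-1$, together with an interval called its *span*, such that

- the span contains $I_v$ for every vertex $v$ of the box,
- every row is a stable set, and
- every vertex in a row $i\ge1$ has at most one neighbor in row $i-1$.

**Lemma 2.** *Suppose that $\sigma\le t$. Let $U\subseteq V$, and let $h\le4t/\sigma$ be a positive integer. In polynomial time, $U$ can be partitioned into boxes of height $h$ so that the number $b(p)$ of spans containing any point $p$ satisfies*

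$$h\,b(p)\le|K_p\cap U|+81\sigma .$$

**Proof.** Apply Lemma 1 with $\varepsilon=\sigma/t$. Order each laminar family by nonincreasing length. Define the *level* of a member as the number of earlier members containing it.

If $d$ members of a family contain a point, their levels are $0,\dots,d-1$. Hence members of the same level are disjoint. Also, each member lies in one member of every smaller level, and meets no other member of that level.

For each member $J$ whose level $\ell$ is a multiple of $h$, create a box with span $J$. Its row $i$ consists of the vertices $v$ such that $J_v$ is a member of level $\ell+i$ contained in $J$. These boxes partition $U$ and satisfy Definition 3.

A family with $d$ members through $p$ contributes $\lceil d/h\rceil$ spans through $p$. Therefore

$$h\,b(p)\le(1+\varepsilon)|K_p\cap U|+\frac{20h(\log t)^2}{\varepsilon}\le|K_p\cap U|+\sigma+\frac{80(t\log t)^2}{\sigma^2}.$$

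The last term equals $80\sigma$. □

### 4.3. Unit weights

**Theorem 1.** *Let $G$ be an interval graph and $t\ge\max\{\omega,2\}$. Then*

$$\mathrm{opt}(G,t+s(t))\ \le\ \tau(G,t)\ \le\ \mathrm{opt}(G,t).$$

*A $(t+s(t))$-coloring with at most $\tau(G,t)$ adjacencies can be found in polynomial time.*

**Proof.** The second inequality is in Proposition 2. If $250\sigma\ge t$, the colors $1,3,\dots,2\omega-1$ give a coloring with no adjacencies. So assume $250\sigma<t$, and let $h=\lceil t/\sigma\rceil\le2t/\sigma$. Divide the positive integers into *bands* of $2h+1$ consecutive colors.

Let $Y$ be a minimum $t$-cover. By Lemma 2, partition $Y$ into boxes of height $2h$, and $V\setminus Y$ into boxes of height $h$. By (8), the total number $b(p)$ of spans through a point satisfies

$$2h\,b(p)\le|K_p\cap Y|+2|K_p\setminus Y|+243\sigma\le t+244\sigma .$$

The spans define an interval graph. We can therefore assign the boxes to the first $\max_p b(p)$ bands so that boxes in the same band have disjoint spans. These bands contain at most

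$$(t+244\sigma)\Bigl(1+\frac1{2h}\Bigr)\le t+244\sigma+\frac th\le t+245\sigma$$

colors. Give row $i$ of a box of $Y$ the color in position $i+1$ of its band. Give row $i$ of a box of $V\setminus Y$ the color in position $2i+1$.

No edge joins different boxes of one band, and the rows are stable, so the coloring is proper. The last color of each band is unused, so no adjacency joins different bands. Every adjacency thus joins consecutive rows of a box of $Y$. Charge it to its end in the higher-numbered row. By Definition 3 no vertex is charged twice, so there are at most $|Y|$ adjacencies. □

**Corollary 1.** *Consider interval graphs with unit weights.*

(i) *Given $b\ge0$, the least $t$ with $\mathrm{opt}(G,t)\le b$ can be approximated in polynomial time within an additive error $O((\omega\log\omega)^{2/3})$.*

(ii) *For each fixed $\varepsilon>0$, a $\lfloor(1+\varepsilon)t\rfloor$-coloring with at most $\mathrm{opt}(G,t)$ adjacencies can be found in polynomial time.*

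**Proof.** For (i), we may assume $\omega\ge2$. Compute the least $t'\ge\omega$ with $\tau(G,t')\le b$. Then $t'\le2\omega-1$, and the required number lies between $t'$ and $t'+s(t')$.

For (ii), use Theorem 1 if $s(t)\le\varepsilon t$. Otherwise $t$ is bounded in terms of $\varepsilon$. Dynamic programming along the sequence of maximal cliques, with at most $t^t$ colorings of each, then gives an optimal $t$-coloring. □

### 4.4. Overlap weights

The same boxes, arranged differently, meet the bound (6) at all points at once.

**Theorem 2.** *Let $G$ be an interval graph and $t\ge\max\{\omega,2\}$. In polynomial time one can find a $(t+s(t))$-coloring in which, for every point $p$, the clique $K_p$ contains at most $(2|K_p|-t-1)^+$ adjacencies.*

**Proof.** As before, assume $250\sigma<t$, let $h=\lceil t/\sigma\rceil$, and use bands of $2h+1$ colors. Partition $V$ into boxes of height $h$ by Lemma 2, and set

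$$N=\Bigl\lceil\frac{t+1+162\sigma}{2h}\Bigr\rceil .$$

Since $2h\,b(p)\le2|K_p|+162\sigma$, we have

$$b(p)\le 2N\qquad\text{and}\qquad 2h\,(b(p)-N)\le2|K_p|-t-1.\tag{9}$$

Distribute the boxes among $N$ bands so that, at every point $p$, each band has $\lfloor b(p)/N\rfloor$ or $\lceil b(p)/N\rceil$ spans. This is the classical equitable coloring property of totally unimodular matrices [2,9]. Indeed, the vector with all entries $1/N$ satisfies these lower and upper bounds, so some $0/1$ vector does. Give the boxes it selects to one band, and repeat with $N-1$ bands.

No point lies in three spans of one band. Hence the boxes of a band split into two classes, each with pairwise disjoint spans. Give row $i$ the color in position $2i+1$ of the band for the first class, and in position $2i+2$ for the second. This coloring is proper. Since $2h\le4t/\sigma\le4\sigma$, the number of colors is

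$$N(2h+1)\le(t+167\sigma)\Bigl(1+\frac1{2h}\Bigr)\le t+168\sigma.$$

An adjacency in $K_p$ can occur only within a band that has two spans through $p$. There are $(b(p)-N)^+$ such bands, and each contributes fewer than $2h$ adjacencies to $K_p$. The result follows from (9). □

Suppose that users are distributed along the line, and that each adjacency is weighted by the fraction of users covered by both antennas. In this case no new inequalities are needed.

**Corollary 2.** *Under the hypotheses of Theorem 2, let $\mu$ be a Borel probability measure on $\mathbb R$, and let $\psi(uv)=\mu(I_u\cap I_v)$. Then*

$$\mathrm{opt}_\psi(G,t+s(t))\le\mathrm{lp}_\psi(G,t)\le\mathrm{opt}_\psi(G,t).$$

*A single coloring proves the first inequality for all $\mu$.*

**Proof.** For every vector $z$ we have $\sum_{uv}\psi(uv)z_{uv}=\int z(K_p)\,d\mu(p)$. By (6), $\mathrm{lp}_\psi(G,t)\ge\int(2|K_p|-t-1)^+\,d\mu(p)$. The coloring of Theorem 2 costs at most this integral. □

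## 5. Limits of the approach

### 5.1. Optimality of the exponent

**Theorem 3.** *Let $d\ge4$ and $t=(2^d-1)^3$. There is an interval graph $G$ with $\omega=t$ such that $\mathrm{opt}(G,t+s)>n\ge\tau(G,t)$ for every integer $s$ with $0\le s\le t^{2/3}/(40\log t)$.*

**Proof.** Let $M=2^d-1$, and call $0,\dots,M-1$ *labels*. For a label $i$, define

$$e_j(i)=jM+(2^ji\bmod M)\qquad(1\le j\le2d),$$

and let $e_0(i)=M-1$ and $e_{2d+1}(i)=(2d+1)M$.

**Claim 1.** *If $i\ne i'$, then $|e_j(i)-e_j(i')|\ge M/3$ for some $j\in\{1,\dots,d\}$, and also for some $j\in\{d+1,\dots,2d\}$.*

Let $a_j>0$ be the distance from $2^j(i-i')$ to the nearest multiple of $M$. This sequence has period $d$, and $a_{j+1}=\min\{2a_j,M-2a_j\}$. If $a_j<M/3$, then $a_{j+1}>a_j$. So the maximum of the sequence is at least $M/3$. Finally, $|e_j(i)-e_j(i')|\ge a_j$. □

The graph consists of *generations* $g=0,\dots,2d$. An interval of generation $g$ with left label $i$ and right label $i'$ is

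$$[\,e_g(i)+1,\ e_{g+1}(i')\,].$$

For $g\ne d$, take $M^2$ copies with labels $(i,i)$ for each $i$. For $g=d$, take $M$ copies for each pair $(i,i')$. Every generation has $t$ intervals, with $M^2$ of each left label and $M^2$ of each right label. Thus $n=(2d+1)t$, and generation $g$ is exactly the clique at the point $(g+1)M$.

Let $1\le j\le2d$, and let $p\in[jM,(j+1)M]$ be an integer. For each label $i$, if $p\le e_j(i)$ then $p$ lies in the intervals of generation $j-1$ with right label $i$. Otherwise it lies in those of generation $j$ with left label $i$. It lies in no other intervals. Hence every integer in $[M,(2d+1)M]$ is covered exactly $t$ times, and $\omega=t$.

Since $d\le\log t$, it suffices to consider $s=\lfloor M^2/(40d)\rfloor\ge1$. Suppose that some $(t+s)$-coloring has at most $n$ adjacencies. Call an adjacency *mixed* if it joins different generations. By (6), each generation contains at least $t-s-1$ adjacencies. So there are at most $(2d+1)(s+1)\le6ds$ mixed adjacencies.

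A *hole* is a pair $(c,p)$, where $p$ is an integer in $[M,(2d+1)M]$ and the color $c$ does not appear on $K_p$. There are $s(2dM+1)\le3dMs$ holes. Call a color *full* if it has no hole. As $3dMs\le t/2$, at least $t/2$ colors are full.

A full color appears on exactly one interval of each generation. These intervals are disjoint and leave no integer uncovered, so the right label of each equals the left label of the next. Define the *type* of a full color as the pair of labels $(i,i')$ of its interval in generation $d$. The color passes from generation $j-1$ to generation $j$ just after $e_j(i)$ if $j\le d$, and just after $e_j(i')$ if $j>d$.

Each type belongs to at most $M$ colors, so at least $M^2/2$ types occur. In the increasing list of full colors, there are therefore at least $M^2/2-1$ successive pairs $c<c'$ with different types.

**Claim 2.** *For each such pair, either some mixed adjacency has both colors in $[c,c']$, or the colors strictly between $c$ and $c'$ have at least $M/3$ holes in total.*

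By Claim 1, there are at least $M/3$ integers $p$ at which $c$ and $c'$ appear on different generations. If at one such point all colors in $[c,c']$ appear, then two consecutive colors appear on different generations, giving a mixed adjacency. Otherwise each such point supplies a hole. □

Different pairs account for different adjacencies and different holes. Consequently

$$\frac{M^2}2-1\le6ds+\frac{3dMs}{M/3}=15ds\le\frac{3M^2}8,$$

which is false for $M\ge15$. □

### 5.2. Computational hardness

Both of our reductions use the following construction. Let $B$ be a set of size $t$, and let $B_1,\dots,B_r\subseteq B$. Make $B$ a clique. For each $j$, add a set $A_j$ of $t-|B_j|$ new vertices, and make $A_j\cup B_j$ a clique. The resulting graph $G$ is chordal, and $\omega=t$.

For $u,v\in B$, let $w(u,v)$ be the number of indices $j$ with $u,v\in B_j$. The *value* of an ordering of $B$ is the sum of $w$ over its consecutive pairs. Let $w^*$ be the maximum value.

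**Lemma 3.** *If a $(t+s)$-coloring of $G$ has $a$ adjacencies, then ordering $B$ by color gives value at least $w^*-(r+1)s-(a-\mathrm{opt}(G,t))$. Moreover, $\mathrm{opt}(G,t)\le(r+1)t$.*

**Proof.** Let $z$ be the incidence vector of the adjacencies. Then

$$a=z(B)+\sum_j z(A_j\cup B_j)-\sum_j z(B_j).$$

By (6), each of the first $r+1$ terms is at least $t-s-1$. The last sum is at most the value of the ordering. Both estimates are equalities when $s=0$, and every ordering of $B$ arises from a $t$-coloring. Thus $\mathrm{opt}(G,t)=(r+1)(t-1)-w^*$, and both assertions follow. □

**Theorem 4.** *Fix $0<\varepsilon\le1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every interval graph $G$ and $t\ge\omega$, a $\lfloor t+t^{1/2-\varepsilon}\rfloor$-coloring with at most $\mathrm{opt}(G,t)$ adjacencies.*

**Proof.** Let $B\subseteq\{1,\dots,W\}^2$. Use the $r=2W$ subsets $\{v\in B:v_1\ge j\}$ and $\{v\in B:v_2\ge j\}$, for $1\le j\le W$. Then $G$ is an interval graph: represent $v\in B$ by $[-v_1,v_2]$, and the new vertices by the points $-j$ and $j$, respectively. We have

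$$w(u,v)=\min\{u_1,v_1\}+\min\{u_2,v_2\}=\tfrac12\bigl(\|u\|_1+\|v\|_1-\|u-v\|_1\bigr).$$

Let $S=\sum_{v\in B}\|v\|_1$. An ordering of total rectilinear length $L$ thus has value between $S-L/2-2W$ and $S-L/2$. The supposed algorithm uses $s\le W^{1-2\varepsilon}$ additional colors. By Lemma 3, it yields an ordering whose length exceeds the minimum by at most

$$4W+(4W+2)s\le10W^{2-2\varepsilon}.\tag{10}$$

Deciding whether a finite induced subgraph $P$ of the square grid has a Hamiltonian cycle is NP-complete [10]. We may assume that $P$ is connected and has minimum degree at least 2. Let $N$ be its number of vertices. The leftmost vertex $u$ of its top row has degree 2, and one of its neighbors is the point $v$ to its right. So $P$ is Hamiltonian if and only if it has a Hamiltonian path from $u$ to $v$.

Let $k=N^{\lceil1/\varepsilon\rceil}$. Take a grid path that winds back and forth through $k$ horizontal stretches, $N+3$ units apart. Below each stretch place $k$ translates of $P$, with their top rows two units below the stretch. Keep these copies at distance at least 2 from one another and from the path. For each copy, add the two points immediately above $u$ and $v$.

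Let $B$ be the set of all these points, and let $t=|B|$. The construction fits in a square of side $W=O(kN)$. Each copy is joined to the rest of $B$ by exactly two grid edges, one at $u$ and one at $v$.

If $P$ is Hamiltonian, then $B$ has an ordering of length $t-1$. Suppose it is not, and consider any ordering of $B$. Every copy must contain an end of the ordering or an end of a step of length at least 2. Otherwise the ordering would traverse that copy along a Hamiltonian path between $u$ and $v$. Hence every ordering has length at least $t-1+(k^2-2)/2$.

Since $W^{2-2\varepsilon}=O(k^2N^{-2\varepsilon})$, the guarantee (10) distinguishes the two cases for all large $N$. □

The last result shows that Corollary 1(ii) extends neither to chordal graphs nor to arbitrary weights.

**Theorem 5.** *There is a constant $\delta>0$ for which it is NP-hard to find a $\lfloor(1+\delta)t\rfloor$-coloring of cost at most $(1+\delta)\,\mathrm{opt}_\psi(G,t)$. This holds for chordal graphs with unit weights, and for complete graphs with weights in $\{0,1\}$.*

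**Proof.** We use the following consequence of [11,12]. There are constants $D$ and $\eta>0$ for which it is NP-hard to approximate the shortest tour within a factor $1+\eta$, when all distances are 1 or 2 and the pairs at distance 1 form a graph $H$ of maximum degree at most $D$.

Let $B=V(H)$ and $t=|B|$. Suppose that we can find an ordering of $B$ whose number of consecutive pairs in $E(H)$ is within $\gamma t$ of the maximum. Closing it into a tour gives approximation ratio at most $1+\gamma+1/t$. So it suffices to obtain $\gamma\le\eta/2$.

For the chordal case, partition $E(H)$ greedily into $2D$ matchings $M_i$, some possibly empty. Choose $k$ with $t<2^k\le2t$. For each $i$, assign distinct nonzero vectors of $\mathbb F_2^k$ to the components of $(B,M_i)$. Let $\varphi_i(v)$ be the vector of the component containing $v$. Use the $r=2D\cdot2^k$ subsets

$$\{v\in B:\langle y,\varphi_i(v)\rangle=1\}\qquad(1\le i\le2D,\ y\in\mathbb F_2^k).$$

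For distinct $u$ and $v$, we get $w(u,v)=r/4+r/(8D)$ if $uv\in E(H)$, and $w(u,v)=r/4$ otherwise. By Lemma 3, a coloring as in the statement gives an ordering of value at least $w^*-4r\delta t$. We may therefore take $\gamma=32D\delta$.

For the complete graph on $B$, let $\psi=0$ on $E(H)$ and $\psi=1$ elsewhere, and order $B$ by color. The number of consecutive pairs outside $E(H)$ is at most the cost plus $\delta t$. We may therefore take $\gamma=2\delta$. In both cases $\delta=\eta/(64D)$ suffices. □

## 6. Conclusions and future work

On interval graphs with unit weights or overlap weights, inequalities built from cliques determine the trade-off between spectrum and adjacent-channel interference up to $O((t\log t)^{2/3})$ channels. These results are asymptotic. With our constants they give no useful guarantee for instances as small as those in [1].

For the covering bound, the worst-case number of additional channels is $t^{2/3}$ up to logarithmic factors. For arbitrary polynomial-time algorithms, Theorems 1 and 4 place the exponent between $1/2$ and $2/3$, unless $\mathrm P=\mathrm{NP}$, and we do not know its value. We also do not know whether the exponent in Theorem 2 is optimal. Finally, the clique path inequalities are valid on every induced interval subgraph of a general network, so their effect within a branch-and-cut algorithm deserves to be tested.
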